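# The rank and the smoothed condition number of matrix equations with skew-symmetric unknowns at almost every shape

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conjugate gradient methods for a matrix equation with a skew-symmetric unknown of order $n$ are known to stop within $O(n^2)$ steps. We study them after a small random perturbation of the coefficients. Take any fixed system of linear matrix equations in which each unknown is skew-symmetric or unconstrained and each term has its own two coefficient matrices. Let all dimensions be proportional to $n$, and add independent Gaussian entries of variance $\sigma^2/n$, $\sigma\le1/2$, to arbitrary coefficients of norm at most one. We prove that, for all proportions outside a closed null set and all large $n$, the nonzero singular values of the system lie in $[\sigma^c,c]$ with probability at least $1-\exp(-\sigma^cn)$. The constant $c$ is independent of $n$ and $\sigma$. Full rank is not assumed, and we give an exact formula for the rank. In exact arithmetic, the distance of the perturbed system from solvability and its nearest least-squares solution are therefore found to a given accuracy in a number of steps independent of $n$. For $\sum_{l=1}^kA_lXB_l=C$ with $X$ skew-symmetric, we determine the exceptional proportions for every $k$.

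*MSC:* 65F10; 65F35; 15A24; 60B20; 16G20

*Keywords:* Skew-symmetric solution; Optimal approximate solution; Smoothed analysis; Rank-deficient system; Quiver representation

## 1. Introduction

We write $\|\cdot\|$ for the Frobenius norm of a matrix or tuple of matrices, and $\|\cdot\|_2$ for the operator norm. The adjoint of an operator $L$ is $L^*$, and $\kappa(L)$ is the ratio of its largest to its smallest nonzero singular value. A *system* is a finite list of real equations

$$\sum_l A_l\,\widetilde X_l\,B_l=C_e . \tag{1}$$

Each $\widetilde X_l$ is one of the unknowns or its transpose, each unknown is skew-symmetric or unconstrained, and each term has its own coefficients. We abbreviate (1) to $LX=C$ and keep the pattern of terms fixed. The *size vector* $v$ lists the numbers of rows and columns of all unknowns and right-hand sides, with a single entry for a skew-symmetric unknown. A *shape* is a positive real vector $\alpha$ indexed in the same way.

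The system is *perturbed* if every coefficient has the form $\bar M+\sigma n^{-1/2}G$. Here $\bar M$ is deterministic, $\|\bar M\|_2\le1$, $0<\sigma\le1/2$, and all entries of all the matrices $G$ are independent standard Gaussians. A shape $\alpha$ is *well conditioned* if there is $c\ge1$ with the following property. For $n\ge c$ and $\|v/n-\alpha\|\le1/c$, every perturbed system of size $v$ has all its nonzero singular values in $[\sigma^c,c]$ with probability at least $1-\exp(-\sigma^cn)$.

We treat two problems.

**Problem I.** Determine which shapes are well conditioned, and find the rank of $L$ at those shapes.

**Problem II.** At such a shape, compute the distance from $C$ to the range of $L$ and the least-squares solution nearest to a given $X_0$, to a prescribed accuracy, in a number of steps independent of $n$.

Huang, Yin and Guo [8] gave an iteration that decides whether $AXB=C$ has a skew-symmetric solution and finds the solution nearest to $X_0$. Peng, Hu and Zhang [13] had treated symmetric $X$. These iterations are forms of Craig's method [5], and their step bounds are of order $n^2$. For one term there are direct methods, such as that of Liao and Lei [10] in the symmetric case. For general systems one relies on iteration [16].

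Smoothed condition numbers were studied by Sankar, Spielman and Teng [14], and smoothed conjugate gradients by Menon and Trogdon [11]. Their perturbations act on the whole matrix and would destroy the form (1). Our operator has order $n^4$ entries but only order $n^2$ random parameters.

Haagerup and Thorbjørnsen [7] bounded the extreme singular values of sums of Kronecker products with Gaussian factors on one side and suitably normalized deterministic factors on the other. Belinschi and Capitaine [2] proved strong convergence when both factors are random and independent, and Fan and Ma [6] analysed a Kronecker model from matrix least squares. These results do not decide whether zero is isolated in the spectrum of (1). Skew-symmetry also places the same random matrices in both factors. Finally, solvability and nonuniqueness are both at issue only when $L$ is neither injective nor surjective, so a general answer must cover rank-deficient systems.

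In Section 2 we use a theorem of Schofield [15] to define *regular* shapes, and we prove that they form an open set with null complement. Section 3 contains probabilistic estimates. In Section 4 we prove the main result, Theorem 4.1: every regular shape is well conditioned, with an exact rank formula for large $n$. Theorem 4.2 gives a necessary condition for a shape to be well conditioned. Section 5 solves Problem II in exact arithmetic. Section 6 shows that the two conditions agree for $\sum_l A_lXB_l=C$ with skew-symmetric $X$. We do not prove that they agree for every pattern, and we do not estimate $c$.

## 2. Regular shapes

We use a quiver with a set $I$ of sources, a set $J$ of sinks, and arrows $a$ from $s(a)\in I$ to $t(a)\in J$. It carries an involution $*$ of $I$, of $J$ and of the arrows, with $s(a^*)=s(a)^*$ and $t(a^*)=t(a)^*$. A representation $V$ consists of spaces $V_x$ and matrices $V_a:V_{s(a)}\to V_{t(a)}$. For representations $U,V$ with dimension vectors $u,v$, define an operator on tuples of $u_i\times v_{i^*}$ matrices $X_i$ by

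$$L(U,V)(X)_j=\sum_{t(a)=j}U_aX_{s(a)}V_{a^*}^T .$$

The dimension of its domain minus that of its target is the nondegenerate symmetric form

$$\chi(u,v)=\sum_{i\in I}u_iv_{i^*}-\sum_{j\in J}u_jv_{j^*}.$$

The flip $X\mapsto(X_{x^*}^T)_x$ carries $L(U,V)$ to $L(V,U)$. The adjoint of $L(U,V)$ is $L(U^T,V^T)$ for the opposite quiver.

To encode (1), give each unconstrained unknown two sources $i,i^*$, each skew-symmetric unknown one source $i=i^*$, and each equation two sinks $j,j^*$. A term $AXB$ gives arrows $a:i\to j$ and $a^*$, with $V_a=A$ and $V_{a^*}=B^T$. For $AX^TB$, exchange $i$ and $i^*$ and take $V_a=-A$. Up to factors $\sqrt2$ in the norms, $L$ is the restriction of $L(V,V)$ to the $(-1)$-eigenspace of the flip.

A subrepresentation $N\subset V$ makes $L(U,V)$ block triangular, and gives the exact sequence

$$\begin{aligned}0&\to\ker L(U,N)\to\ker L(U,V)\to\ker L(U,V/N)\\&\to\operatorname{coker}L(U,N)\to\operatorname{coker}L(U,V)\to\operatorname{coker}L(U,V/N)\to0.\end{aligned}\tag{2}$$

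We identify $V/N$ with $N^\perp$.

For a tuple of maps $\varphi_x:M_x\to N_x$ put $\partial_{M,N}(\varphi)_a=\varphi_{t(a)}M_a-N_a\varphi_{s(a)}$. The kernel and cokernel of $\partial_{M,N}$ are $\operatorname{Hom}(M,N)$ and $\operatorname{Ext}(M,N)$. The difference of their dimensions is $\mathcal E(\dim M,\dim N)$, where

$$\mathcal E(u,v)=\sum_xu_xv_x-\sum_au_{s(a)}v_{t(a)}.$$

We write $X\varphi^T$ for the tuple $(X_x\varphi_{x^*}^T)_x$.

Define a representation $N^\natural$, whose arrows are coordinate projections, by

$$N^\natural_j=N_{j^*},\qquad N^\natural_i=\Big\{(y_a)\in\bigoplus_{s(a)=i}N_{t(a)^*}:\ \sum_aN_{a^*}^Ty_a=0\Big\}.$$

Then

$$\operatorname{Hom}(V,N^\natural)\cong\ker L(N,V)^*,\qquad \ker L(M,N^\natural)\cong\operatorname{Ext}(M,N).\tag{3}$$

In the first identity, $Z$ corresponds to $\varphi_j=Z_{j^*}$ and $\varphi_ix=(Z_{t(a)^*}V_ax)_{s(a)=i}$. In the second, both sides are the space of tuples $(Y_a)$ with $\sum_{s(a)=i}Y_aN_a=0$ and $\sum_{t(a)=j}M_aY_a=0$ for all $i,j$.

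Let $S(v)$ be the set of dimension vectors of subrepresentations of a generic complex representation of dimension $v$. Counting the dimension of the variety of pairs (representation, subrepresentation) gives

$$\mathcal E(w,v-w)\ge0\qquad(w\in S(v)).\tag{4}$$

Let $f(u,v)=f(v,u)$ be the nullity of $L(U,V)$ for a generic pair $(U,V)$.

**Lemma 2.1.** $f(u,v)=\max_{w\in S(v)}\chi(u,w)$.

**Proof.** Schofield's theorem [15, Theorem 5.4] gives, for a generic pair $(V,N)$,

$$\dim\operatorname{Hom}(V,N)=\max_{w\in S(v)}\mathcal E(v-w,\dim N).$$

Form $\bar u$ by lowering each source entry $u_{i^*}$, if necessary, to $\sum_{s(a)=i}u_{t(a)^*}$. For generic $U$ the subspaces $U^\natural_i$ are generic, so $U^\natural$ is generic, and $\mathcal E(y,\dim U^\natural)=-\chi(\bar u,y)$. By (3), the cokernel of $L(U,V)$ has dimension $\max_w\chi(\bar u,w-v)$.

Suppose $u_{i^*}$ was lowered. Adding a vector of $V_i$ and its images to a subrepresentation does not decrease $\chi(\bar u,\cdot)$. Hence some maximizer has $w_i=v_i$ for all such $i$. The inequality $\chi(u,w-v)\le\chi(\bar u,w-v)$ is an equality at this maximizer, so $\bar u$ may be replaced by $u$. Adding $\chi(u,v)$ completes the proof. □

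A shape $\alpha$ is **regular** if it lies in an open convex cone $\mathcal C$ of positive vectors for which there is an integer matrix $P$ with

$$f(u,v)=\chi(u,Pv)\quad\text{for all integer }u,v\in\mathcal C.\tag{5}$$

**Theorem 2.1.** *For every pattern, the regular shapes form an open set whose complement among all shapes has measure zero.*

**Proof.** Openness is clear. Extend $f(x,w)$ to real $x>0$ by the formula of Lemma 2.1. It is convex and homogeneous in $x$, and by symmetry it is homogeneous in $w$.

For generic $V$ of dimension $w$, the subrepresentations maximizing $\chi(x,\cdot)$ are closed under sums and intersections. Let $p(x,w)$ be the dimension vector of the smallest one, and $m(x,w)$ the sum of its source entries. The vector $p(x,w)$ is the least element of a face of $\operatorname{conv}S(w)$, and this face is determined by $f(\cdot,w)$ near $x$. Thus $p(kx,w)=p(x,w)$ and $p(x,kw)=kp(x,w)$.

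*Step 1: monotonicity.* We adapt the lattice argument of Topkis [17]. Write $x\preceq y$ if $x_i\le y_i$ on $I$ and $x_j\ge y_j$ on $J$. Let $x\preceq y$ and $w\preceq z$. Take $V,W$ of dimensions $w,z$ as leading blocks of one generic representation. A maximizer for $(x,V)$ is generated by its tuple $E$ of source spaces, which maximizes

$$g(E)=\sum_ix_{i^*}\dim E_i-\sum_jx_{j^*}\dim\sum_{t(a)=j}V_aE_{s(a)}.$$

Define $\tilde g$ in the same way from $(y,W)$, and let $E,\tilde E$ be the smallest maximizers. Then

$$g(E)-g(E\cap\tilde E)\le\tilde g(E)-\tilde g(E\cap\tilde E)\le\tilde g(E+\tilde E)-\tilde g(\tilde E)\le0.$$

The first inequality holds because $x\preceq y$ and $W$ has fewer rows. The second is the supermodularity of $\tilde g$. Hence $E\subset\tilde E$. So $m$ is monotone, and for a constant $c$ depending only on the quiver,

$$\|p(y,z)-p(x,w)\|\le c\big(m(y,z)-m(x,w)+\|z-w\|\big).\tag{6}$$

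*Step 2: integrality.* Extend $\mu(w)=m(w,w)$ to rational points by homogeneity, and to real points by $\mu(\alpha)=\sup_{w\preceq\alpha}\mu(w)$ over rational $w$. Let $\omega$ equal $1$ on $I$ and $-1$ on $J$. By Lebesgue's theorem on monotone functions and Fubini's theorem, $t\mapsto\mu(\alpha+t\omega)$ is differentiable at $0$ for almost every $\alpha$. Fix such an $\alpha$ with rationally independent entries.

Let $B_n$ be the set of integer points within distance $2$ of $n\alpha$ in the maximum norm. Since $\mu(n\alpha+2\omega)-\mu(n\alpha-2\omega)=O(1)$, (6) shows that the vectors $p(v,w)$ with $v,w\in B_n$ differ by $O(1)$. For $e=p(v,w)-p(v',w)$ we have $\chi(v,e)\ge0\ge\chi(v',e)$, so $\chi(\alpha,e)=O(1/n)$. As $e$ is a bounded integer vector, $e=0$ for large $n$.

Thus $f(v,w)=\chi(v,p(w))=\chi(p(v),w)$ on $B_n\times B_n$. Taking differences in $v$ shows that $p(w)=Pw$ for an integer matrix $P$.

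A convex function that equals a linear function at the vertices and at an interior point of a box equals it on the whole box. Apply this to each argument of $f$ in turn. It gives (5) on the interior of the cone generated by $B_n$, which contains $\alpha$. □

From now on $\alpha$ is regular, with cone $\mathcal C$ and matrix $P$. It is also regular for the opposite quiver, where $f$ is replaced by $f-\chi$.

**Lemma 2.2.** *A generic real $V$ of dimension $v\in\mathcal C$ has a unique subrepresentation $V'$ of dimension $Pv$. Put $V''=V/V'$. For $U,V$ with dimensions in $\mathcal C$ the following hold.*

(i) *The map $x\mapsto(V''_ax)_{s(a)=i}$ is injective on each $V''_i$.*

(ii) *$\mathcal E(Px,y-Py)=0$ for all $x,y$. If each of $U,V$ is generic, then $\operatorname{Hom}(V',U'')=\operatorname{Ext}(V',U'')=0$.*

(iii) *For a generic pair, $L(U,V')$ is surjective, $L(U,V'')$ is injective, and $L(U',V'')$ is bijective.*

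*For the opposite quiver, $(V^T)'=(V')^\perp$.*

**Proof.** If $N\subset V$ maximizes $\chi(u,\cdot)$ for some $u\in\mathcal C$, then $\chi(\cdot,Pv-\dim N)$ is nonnegative on $\mathcal C$ and vanishes at $u$. So $\dim N=Pv$. A sum of maximizers is a maximizer, so $N$ is unique, and hence real. Taking orthogonal complements gives the last assertion.

By uniqueness, $\chi(\alpha,\cdot)$ is positive on nonzero quotients of $V'$ and negative on nonzero subrepresentations of $V''$. This gives (i) and $\operatorname{Hom}(V',U'')=0$. Therefore $\mathcal E(Pv,u-Pu)\le0$ on $\mathcal C$, with equality at $u=v$ by (4). The expression is linear in $u$, so it vanishes identically. This proves (ii).

The kernel of $L(U,V')$ has dimension at least $\chi(u,Pv)=\dim\ker L(U,V)$. Now (2) gives the first two claims of (iii). The third follows from these, their flips and (2). □

Fix a real representation $U$ whose dimension lies far inside $\mathcal C$. Let $U^i$ be $U$ with one column added at the source $i^*$, and let $\tilde U$ be $U$ with one row added at every sink. We choose these outside a null set, so that each forms a generic pair with almost every $V$ of every dimension in $\mathcal C$. Their sizes do not depend on $n$.

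**Lemma 2.3.** *There is an exact sequence $0\to H_1\to H\to H_2\to0$ of fixed real representations with these properties:*

(i) *$H_2=(U'')^\natural$;*

(ii) *$H_1$ embeds in a direct sum of copies of $\tilde U''$, and $\dim H_1=y-Py$ for some $y$;*

(iii) *$L(V,H)$ is injective for generic $V$ of every dimension in $\mathcal C$.*

**Proof.** Let $S$ be the kernel of $\tilde U\to U$. It is a line at each sink and zero at each source. By Lemma 2.2(ii) there is an induced map $g:\tilde U'\to U'$. Put $N=\ker(\tilde U''\to U'')$, so that $\dim N=\dim S-P\dim S$. The snake lemma gives

$$0\to\ker g\to S\to N\to\operatorname{coker}g\to0.$$

Add $r$ rows at each sink of $H_2$, so that the resulting representation $\tilde H$ has injective matrices $[\tilde H_a]_{t(a)=j}$. Push out $0\to S^r\to\tilde H\to H_2\to0$ along $S^r\to N^r$. This gives the required sequence with $H_1=N^r$. It also gives a map $\tilde H\to H$ with kernel $(\ker g)^r$ and cokernel $(\operatorname{coker}g)^r$.

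The operator $L(V',H_1)$ is injective by Lemma 2.2(iii). So is $L(V',H_2)$, by (3) and Lemma 2.2(ii). Hence $L(V',H)$ is injective.

Next, $L(V'',\cdot)$ is bijective on $\tilde U'$ and on $U'$. By (2) it is bijective on the image of $g$, and then on the kernel and cokernel of $g$. Thus $L(V'',H)$ and $L(V'',\tilde H)$ have isomorphic kernels. The latter kernel is zero by the choice of $\tilde H$ and Lemma 2.2(i). Applying (2) in the first argument proves (iii). □

## 3. Estimates for perturbed matrices

Let $V$ be a perturbed representation of dimension $v$. It is almost surely generic. We write $x\lesssim y$ for $x\le\sigma^{-c}y$, with $c$ independent of $n$, $\sigma$ and the means. An estimate is *likely* if, for each $\eta>0$, it holds with probability at least $1-\eta$ once $c$ is large, $n\ge c$ and $\|v/n-\alpha\|\le1/c$. For example, $\|V_a\|_2\le c$ is likely.

An operator $M$ is *bounded below* if $\|X\|\lesssim\|MX\|$. It has *defect at most $q$* if $M^*M$ has at most $q$ eigenvalues below $\sigma^c$. The corresponding eigenvectors span its *numerical kernel* $K$, and $\operatorname{dist}(X,K)\lesssim\|MX\|$. Consequently:

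$$\text{if }\|M_1\|_2\le c\text{ and }M_1\text{ is bounded below on }K,\text{ then }(M,M_1)\text{ is bounded below.}\tag{7}$$

Fix $\delta\in(0,1)$ so that subtracting $\delta$ from the sink entries of $\alpha$ gives a point of $\mathcal C$. With $d=\lceil\delta n\rceil$, split off the last $d$ rows of each matrix:

$$V_a=\begin{bmatrix}W_a\\G_a\end{bmatrix},\qquad G_j=[G_a]_{t(a)=j}.$$

Then $W$ is a perturbed representation at a regular shape, so the results below also apply to $W$. The matrices $G_j$ are independent of $W$.

The first lemma refines the pairing argument of Buchholz [3].

**Lemma 3.1.** *Let $\Gamma=\sum g_\nu A_\nu$, with independent standard Gaussians $g_\nu$ and Hermitian $q\times q$ matrices $A_\nu$. Suppose that $\|\mathbb E\Gamma^2\|_2\le\rho$, $\|\mathbb E\,\Gamma\otimes\Gamma\|_2\le1$, $\rho\ge e^2$ and $q\le\rho^3$. Then $\mathbb E\|\Gamma\|_2\le e^{12}\sqrt\rho$.*

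**Proof.** Expand $\mathbb E\operatorname{tr}\Gamma^{2h}$ as a sum over pairings of $2h$ positions. Consider a pairing with $t$ mutually crossing pairs $i_1<\dots<i_t<j_1<\dots<j_t$. Cut the word after position $i_t$ into words $Y$ and $Z$. Then $\operatorname{tr}YZ=\operatorname{tr}(\mathcal F(Y\otimes Z))$, where $\mathcal F$ exchanges the tensor factors.

Letters in different factors commute, so we can make $i_s$ and $j_s$ adjacent for every $s$. Each of these pairs then sums to the contraction $\mathbb E\,\Gamma\otimes\Gamma$. Give every other pair its own auxiliary tensor factor. Its right letter acts as $\xi\mapsto\sum A_\nu\xi\otimes e_\nu$, and its left letter as $\xi\otimes e_\nu\mapsto A_\nu\xi$. Both maps have norm at most $\sqrt\rho$. The pairing therefore contributes at most $q^2\rho^{h-t}$.

By [4, Theorem 6 and Section 5], pairings with at most $t$ mutually crossing pairs correspond bijectively to closed walks of length $2h$ from the empty partition through partitions with at most $t$ rows, adding or removing one box at each step. There are at most $(2t)^{2h}$ such walks. For $h=\lfloor\frac12\log\rho\rfloor$ we obtain

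$$\mathbb E\operatorname{tr}\Gamma^{2h}\le q^2\rho^h\sum_{t\ge1}(2te^{-t})^{2h}\le q^2\rho^h.$$

Finally, $q^{1/h}\le e^{12}$. □

**Lemma 3.2.** *Let $G=G_j$ have $\nu$ columns.*

(i) *For any fixed subspace $E\subset\mathbb R^\nu$ of dimension at most $\delta n/2$, it is likely that $G$ is bounded below on $E$. The constants do not depend on $E$.*

(ii) *For each $\eta>0$ there is $c_1$ such that the following holds for $n\ge c_1$. For every fixed subspace $K\subset\mathbb R^{\nu\times\mu}$ of dimension $q\le n^2$, there is a fixed subspace $F\subset\mathbb R^\mu$ with $\dim F\le c_1q/n$ such that, with probability at least $1-\eta$,*

$$\|Y\pi_{F^\perp}\|\le c_1\sigma^{-1}\|GY\|\qquad(Y\in K).$$

Here $\pi_{F^\perp}$ is the orthogonal projection. For related results on recovering a linear family of matrices from few adaptive products, see [1].

**Proof.** (i) For a unit vector $x$, the bound on the Gaussian density gives $\mathbb P(\|Gx\|\le2t)\le(ct/\sigma)^{d}$. On the event $\|G\|_2\le c$, it suffices to test a net of $(c'/t)^{\delta n/2}$ unit vectors of $E$. Take $t$ to be a large power of $\sigma$.

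(ii) Write $G=\bar G+\sigma G'$, $M=[G',I_d]$ and $\tilde Y=\begin{bmatrix}Y\\\sigma^{-1}\bar GY\end{bmatrix}$. Then $GY=\sigma M\tilde Y$ and $\mathbb EM^TM\succeq\delta I$, where $\succeq$ now denotes the semidefinite order. Put $\rho=\gamma n$, with a small constant $\gamma$.

We first make a change of density in the manner of Lewis [9]. Let $\tilde Y_1,\dots,\tilde Y_q$ be an orthonormal basis of $\{\tilde Y:Y\in K\}$, let $\varepsilon>0$, and put

$$\Sigma(D)=\big(\operatorname{tr}\tilde Y_kD\tilde Y_l^T\big)_{kl}+\varepsilon I.$$

Choose $D$ with $0\prec D\preceq I$ that maximizes $\rho\log\det D-\log\det\Sigma(D)$. The maximum exists because $\Sigma(D)\succeq\varepsilon I$. Testing the directions $-xx^T$ and $I-D$ shows that the gradient $\Lambda$ satisfies $\Lambda\succeq0$ and $\Lambda(I-D)=0$. The matrices $Z_k=\sum_l(\Sigma^{-1/2})_{kl}\tilde Y_lD^{1/2}$ therefore satisfy

$$\Omega:=\sum_kZ_k^TZ_k=\rho I-D^{1/2}\Lambda D^{1/2}\preceq\rho I,$$

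and $\Omega=\rho I$ on $F=\operatorname{range}(I-D)$. The map $\xi\mapsto\sum\xi_kZ_k$ is a contraction. Hence $\operatorname{tr}\Omega\le q$ and $\dim F\le q/\rho$.

For a square matrix $T$ put $\Gamma(T)=(\operatorname{tr}Z_k^TTZ_l)_{kl}$. Let $T$ be a GUE matrix with entries of variance one. Then

$$\mathbb E\Gamma(T)^2=(\operatorname{tr}Z_k^TZ_l\Omega)_{kl}\preceq\rho I.$$

Also $\mathbb E\,T\otimes T=\mathcal F$, so $\|\mathbb E\,\Gamma(T)\otimes\Gamma(T)\|_2\le1$. Lemma 3.1 gives $\mathbb E\|\Gamma(T)\|_2\le e^{12}\sqrt\rho$. Taking real parts gives the same bound for the symmetric part of a standard real Gaussian matrix.

Let $\tilde M$ be an independent copy of $M$. The matrix $M^TM-\tilde M^T\tilde M$ is the symmetric part of $(M+\tilde M)^T(M-\tilde M)$. Conditional on $M+\tilde M$, this product is a centered Gaussian matrix with covariance at most $2\|M+\tilde M\|_2^2/n$ times the identity. Two applications of Jensen's inequality give

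$$\mathbb E\|\Gamma(M^TM-\mathbb EM^TM)\|_2\le c\sqrt\gamma.$$

For small $\gamma$ this norm is at most $\delta/2$ with probability at least $1-\eta$.

Each $\tilde YD^{1/2}$ equals $\sum\xi_kZ_k$ for a vector with $\|\xi\|^2=\|\tilde YD^{1/2}\|^2+\varepsilon\|\tilde Y\|^2$. On the above event,

$$\sigma^{-2}\|GY\|^2\ge\|M\tilde YD^{1/2}\|^2\ge\tfrac\delta2\big(\|Y\pi_{F^\perp}\|^2-\varepsilon\|\tilde Y\|^2\big).$$

Let $\varepsilon\to0$ along a sequence for which $F$ converges. With probability at least $1-\eta$ infinitely many of the events occur, and this proves (ii). □

Call a fixed representation $N$ *admissible* if $L(N,M)$ is injective for generic $M$ of every dimension in $\mathcal C$.

**Lemma 3.3.** *Let $\theta>0$. It is likely that $L(V,V)$ has defect at most $\chi(v,Pv)+\theta n^2$. If $N$ is admissible, it is likely that $L(N,V)$ has defect at most $\theta n$.*

**Proof.** Write $M(V)$ for either operator. It is homogeneous in $V$, of degree $k=2$ or $k=1$ respectively. Fix a real representation $T$ whose dimension lies in $\mathcal C$ and is nearly proportional to $\alpha$.

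If $k=1$, take $T$ generic, so that $M(T)$ is injective. If $k=2$, take a direct sum of $\ell$ independent generic representations of equal dimension. The off-diagonal blocks of $M(T)$ then have their generic nullity, and the diagonal blocks occupy a fraction $1/\ell$ of the domain. Choose $\ell$ large.

Passing to leading blocks of $V$ deletes an arbitrarily small fraction of the rows and columns of $M(V)$. We may therefore assume $v=b\dim T$ for an integer $b$ of order $n$. Put $r=b^k\operatorname{rank}M(T)$. It suffices to show that at most $\theta n^k/2$ of the $r$ largest singular values $s_l$ of $M(V)$ are below $\sigma^c$.

The function $\Phi(V)=\sum_{l\le r}\log s_l=\log\|\Lambda^rM(V)\|_2$ is plurisubharmonic on complex representations. Let $\Xi$ have independent circular complex Gaussian entries of variance $1/(2n)$, and put $V^0=\mathbb EV$. For $|z|=1$, the representation

$$\sigma\bar\Xi+zV^0+\sigma z^2\Xi$$

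is $z$ times a copy of $V$. The submean inequality in $z$ gives $\mathbb E\Phi(V)\ge\mathbb E\Phi(\sigma\Xi)$.

Split $\Xi$ into its orthogonal projection $T\otimes\Gamma$ on the subspace $T\otimes\mathbb C^{b\times b}$ and an independent circular remainder. The submean inequality gives $\mathbb E\Phi(\sigma\Xi)\ge\mathbb E\Phi(\sigma T\otimes\Gamma)$. The matrix $\Gamma$ has independent complex Gaussian entries with variance of order $1/n$, so $\mathbb E\log|\det\Gamma|\ge-cn$. Since $M(T\otimes\Gamma)=M(T)\otimes\Gamma^{\otimes k}$, we obtain

$$\mathbb E\Phi(V)\ge-cn^k\log(1/\sigma).$$

The positive parts of the numbers $\log s_l$ have expected sum $O(n^k)$. Their negative parts therefore have expected sum $O(n^k\log(1/\sigma))$. Markov's inequality finishes the proof. □

**Lemma 3.4.** *If $N$ is admissible, it is likely that $L(N,V)$ is bounded below.*

**Proof.** Condition on $W$. By Lemma 3.3 we may assume that the numerical kernel $K$ of $L(N,W)$ has dimension at most $\theta n$. The remaining components of $L(N,V)X$ are

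$$[N_aX_{s(a)}]_{t(a)=j}\,G_{j^*}^T .$$

As $X$ ranges over $K$, the rows of the first factor span a space of dimension $O(\theta n)$. For small $\theta$, Lemma 3.2(i) shows that these components control every $N_aX_{s(a)}$. Admissibility forces each fixed map $x\mapsto(N_ax)_{s(a)=i}$ to be injective. So they control $X\in K$, and (7) applies. □

Let $Z^1,Z^2,\dots$ be an orthonormal basis of $\ker L(U,V)^*=\ker L(U'',V)^*$. By (3) it gives homomorphisms $\varphi^k:V\to H_2$. They vanish on $V'$ because $L(U,V')$ is surjective. The $Z^k$ have boundedly many rows, so Bessel's inequality gives $\sum_k\|Z^k_xy\|^2\le c\|y\|^2$.

**Lemma 3.5.** *The following are likely.*

(i) *$\operatorname{dist}(x,V'_i)^2\lesssim\sum_k\|\varphi^k_ix\|^2$ for every source $i$ and all $x\in V_i$.*

(ii) *The map $x\mapsto(V''_ax)_{s(a)=i}$ is bounded below on each $V''_i$.*

(iii) *$\partial_{V',H_1}$ is invertible, and its inverse has norm $\lesssim1$.*

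**Proof.** (i) Apply Lemma 3.4 to $(U^i)''$, and to the transpose of $(U^i)'$ for the opposite quiver. One diagonal block of $L(U^i,V)$ then has a left inverse of norm $\lesssim1$, and the other has such a right inverse. Block triangularity gives

$$\operatorname{dist}(X,\ker L(U^i,V))\lesssim\|L(U^i,V)X\|.\tag{8}$$

Place $x^T$ in the extra row of $X_{i^*}$, with zeros elsewhere. The inner product of the image with $Z^k$ is $O(\|\varphi^k_ix\|)$. Choose the other rows of $X$ to cancel the part of the image that lies in the range of $L(U,V)$. Then $\|L(U^i,V)X\|^2\le c\sum_k\|\varphi^k_ix\|^2$. All rows of elements of $\ker L(U^i,V)$ lie in $V'$, so (8) proves (i).

(ii) For $x\in V''_i$ we have $\varphi^k_ix=(Z^k_{t(a)^*}V''_ax)_a$. Use (i) and Bessel's inequality.

(iii) Fix a second representation $U^\circ$ like $U$, generic with respect to $\tilde U$. Then $L(U^\circ,H_1)$ is a fixed injective operator. Let $Y^k$ be an orthonormal basis of $\ker L(U^\circ,V)$. Its rows lie in $V'$. Part (i) for the opposite quiver reads

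$$\|y\|^2\lesssim\sum_k\sum_{t(a)=j}\|Y^k_{s(a)^*}V_a^Ty\|^2\qquad(y\in V'_j).\tag{9}$$

Let $\psi$ be any tuple of maps $V'_x\to(H_1)_x$, and put $e=\partial\psi$. Then

$$L(U^\circ,H_1)(Y^k\psi^T)_j=-\sum_{t(a)=j}U^\circ_aY^k_{s(a)}e_{a^*}^T.$$

Bessel's inequality gives $\sum_k\|Y^k\psi^T\|^2\le c\|e\|^2$. Apply (9) to the rows of $\psi_j$, using $\psi_jV_a=(H_1)_a\psi_{s(a)}+e_a$ on $V'$. This gives $\|\psi_j\|\lesssim\|e\|$ at every sink. The same identity, with Lemma 2.2(i) for $\tilde U$, gives the bound at the sources. So $\partial_{V',H_1}$ is bounded below. It is square by Lemmas 2.2(ii) and 2.3(ii). □

## 4. The solution of Problem I

**Lemma 4.1.** *It is likely that $L(V,V'')$ is bounded below.*

**Proof.** Let $\pi$ and $\pi_0$ be the orthogonal projections on $V''$ and $W''$. Put $\mathcal L=L(V,V)$ and $\xi=\|(\mathcal LX)\pi\|$. We must show that $\|X\pi\|\lesssim\xi$ for all $X$.

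Fix the failure probability, then the constant of Lemma 3.2(ii), and then a small $\theta$. Condition on a $W$ for which Lemmas 3.3 and 3.5 hold. By Lemma 2.2(ii), the map $V\to W$ sends $V'$ into $W'$.

*Step 1: we confine the rows of $X$ to a small enlargement of $W'$.* The operator $L(W,W)$ has defect at most $\chi(w,Pw)+\theta n^2$, where $w=\dim W$. Delete the part of its target whose rows lie in $W'$. By interlacing and the definition of $\chi$, the operator $L(W,W'')$ has defect at most $\theta n^2$. Let $K$ be its numerical kernel.

For a tuple $Y$, let $T_j(Y)$ be the matrices $Y_{s(a)}(W''_{a^*})^T$ with $t(a)=j$, stacked vertically. For $Y=X\pi_0$, both $L(W,W'')Y$ and $G_jT_j(Y)$ are images of $(\mathcal LX)\pi$ under contractions. Hence there is $Y_1\in K$ with

$$\|Y-Y_1\|\lesssim\xi,\qquad\|G_jT_j(Y_1)\|\lesssim\xi.$$

Apply Lemma 3.2(ii) to $T_j(K)$. It gives subspaces $F_{j^*}\subset W''_{j^*}$ of dimension $O(\theta n)$ with $\|T_j(Y_1)\pi_{F_{j^*}^\perp}\|\lesssim\xi$.

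For each source $i$, let $F_i\subset W''_i$ be the image of $\bigoplus_{s(a)=i}F_{t(a)}$ under the left inverse supplied by Lemma 3.5(ii). Define $\hat V\subset V$ by

$$\hat V_i=W'_i\oplus F_i\quad(i\in I),\qquad\hat V_j=V_j\quad(j\in J).$$

It contains $V'$, and its source spaces do not depend on the $G_j$. Let $\hat X$ be obtained by projecting the rows of $X$ on $\hat V$. We have shown that $\|X-\hat X\|\lesssim\xi$. Therefore $\|(\mathcal L\hat X)\pi\|\lesssim\xi$ as well.

*Step 2: $\partial_{\hat V,H_1}$ has a right inverse of norm $\lesssim1$.* The part of this operator that does not involve the $G_j$ has $\partial_{W',H_1}$ as a compression. Its target has only $O(\theta n)$ further dimensions. By Lemma 3.5(iii), its adjoint has defect $O(\theta n)$.

The other components of $\partial_{\hat V,H_1}^*$ send $(e_a)$ to $[e_a]_{t(a)=j}G_j^T$. The matrices $e_a$ have boundedly many rows. On the numerical kernel, the rows of $[e_a]_{t(a)=j}$ therefore span a space of dimension $O(\theta n)$. Lemma 3.2(i) and (7) prove the claim.

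*Step 3: we lift the homomorphisms $\varphi^k$ to $H$.* Choose fixed linear sections $\iota$ of the maps $H_x\to(H_2)_x$. For $\varphi\in\operatorname{Hom}(V,H_2)$, the tuple $\partial(\iota\varphi|_{\hat V})$ takes values in $H_1$. By Step 2 we can correct $\iota\varphi$ to a homomorphism $\psi:\hat V\to H$ that lifts $\varphi$. The map $\varphi\mapsto\psi$ is linear and has norm $\lesssim1$. Since $H$ has bounded dimension, the lifts $\psi^k$ satisfy $\sum_k\|\psi^ky\|^2\lesssim\|y\|^2$.

Each $\psi^k$ vanishes on $V'$, because $\varphi^k$ does and $\operatorname{Hom}(V',H_1)=0$. Consequently

$$L(V,H)\big(\hat X(\psi^k)^T\big)=(\mathcal L\hat X)\,\pi\,(\psi^k)^T.$$

By Lemmas 2.3 and 3.4, it is likely that $L(V,H)$ is bounded below. Intersect this event and that of Lemma 3.5(i) with the preceding ones. Applying Lemma 3.5(i) to the rows of $\hat X$ gives

$$\|\hat X\pi\|^2\lesssim\sum_k\|\hat X(\varphi^k)^T\|^2\lesssim\sum_k\|\hat X(\psi^k)^T\|^2\lesssim\|(\mathcal L\hat X)\pi\|^2\lesssim\xi^2.$$

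Together with Step 1, this proves the lemma. □

For a size vector $w$, let $D(w)$ be the dimension of the space of unknowns of (1) minus the dimension of the space of right-hand sides.

**Theorem 4.1.** *For every system (1), every regular shape $\alpha$ is well conditioned. In particular, all shapes outside a closed null set are well conditioned. Moreover, if $n$ is large and $v/n$ is sufficiently close to a regular $\alpha$, then the perturbed system satisfies, almost surely,*

$$\dim\ker L=D(Pv),\tag{10}$$

*where $P$ is the matrix in (5).*

**Proof.** Apply Lemma 4.1 to the quiver and to its opposite. With probability at least $1/2$, all $\|V_a\|_2$ are bounded, $L(V,V'')$ has a left inverse of norm $\lesssim1$, and $L(V,V')$ has a right inverse of norm $\lesssim1$. As in (8), the nonzero singular values of $L(V,V)$ are then at least $\tau=\sigma^c$. The same holds on the $(-1)$-eigenspace of the flip.

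On this event $\ker L(V,V)$ has dimension $\chi(v,Pv)$, which equals $\chi(Pv,Pv)$ by Lemma 2.2(iii). The rows of its elements lie in $V'$, and by the flip so do their columns. Hence it is the kernel of $L(V',V')$, and this operator is surjective. Restricting to the $(-1)$-eigenspace gives (10). The rank $r$ of $L$ is almost surely constant, so (10) holds almost surely.

It remains to raise the probability. By Gaussian isoperimetry, $V$ lies within Frobenius distance $t$ of the above event with probability at least $1-\exp(-t^2n/(2\sigma^2))$. For $t\le1$, such a change moves $L$ by $O(t)$ in operator norm. Take $t$ to be a small multiple of $\tau$. Then the $r$th singular value stays above a constant multiple of $\tau$, and the largest stays bounded. Enlarging $c$ and applying Theorem 2.1 completes the proof. □

Using the $(+1)$-eigenspace gives the same theorem when every skew-symmetric unknown is replaced by a symmetric one.

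By (10), the limit of $n^{-2}\dim\ker L$ at a regular shape $\beta$ is $h(\beta)=\frac12\chi(\beta,P\beta)$, where $P$ belongs to $\beta$.

**Theorem 4.2.** *If a shape $\alpha$, not assumed regular, is well conditioned, then $h$ is given by a single quadratic form at all regular shapes near $\alpha$.*

**Proof.** Take zero means, $\sigma=1/2$, and $v=n\beta$ with $\beta$ rational in a small cube about $\alpha$. By Wick's formula, $\mathbb E\operatorname{tr}(L^*L)^m$ is $n^{-2m}$ times a polynomial in $v$. The expectation is $O(n^2)$, so this polynomial has degree at most $2m+2$. Therefore

$$q_m(\beta)=\lim_{n\to\infty}n^{-2}\,\mathbb E\operatorname{tr}(I-c^{-2}L^*L)^m$$

is a polynomial of degree at most $2m+2$.

The spectral gap gives $|q_m-h|=O(\vartheta^m)$ for some $\vartheta<1$, uniformly at the regular rational points of the cube. These points are dense, so $|q_{m+1}-q_m|=O(\vartheta^m)$ on the whole cube. By Bernstein's growth inequality for polynomials, $q_m$ converges on a complex neighbourhood of the cube. The limit is analytic and equals a quadratic form on an open subset, hence on the whole cube. □

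## 5. The solution of Problem II

We use the iteration of [8] for the operator $L$, with one added averaging step.

**Algorithm 5.1.** *Step 1:* Let $X_1$ be the orthogonal projection of $X_0$ on the space of unknowns. Put $R_1=C-LX_1$ and $Q_1=L^*R_1$.

*Step 2:* While $R_k\ne0$ and $Q_k\ne0$, compute

$$X_{k+1}=X_k+\frac{\|R_k\|^2}{\|Q_k\|^2}Q_k,\qquad R_{k+1}=C-LX_{k+1},$$

$$Q_{k+1}=L^*R_{k+1}-\frac{\langle L^*R_{k+1},Q_k\rangle}{\|Q_k\|^2}Q_k.$$

*Step 3:* Along with the iterates, form

$$\rho_k^{-2}=\sum_{l\le k}\|R_l\|^{-2},\qquad Y_k=\rho_k^2\sum_{l\le k}\|R_l\|^{-2}X_l.$$

If $R_k=0$, put $\rho_k=0$ and $Y_k=X_k$.

The averaging expresses the known relation between Craig's method and LSQR; see [12]. Let $\hat X$ be the least-squares solution nearest to $X_0$, and let $\Delta=\|C-L\hat X\|$. The system is solvable exactly when $\Delta=0$.

**Theorem 5.1.** *Let $\alpha$ be well conditioned. There is $c$ such that, for a perturbed system with $n\ge c$ and $\|v/n-\alpha\|\le1/c$, the following holds with probability at least $1-\exp(-\sigma^cn)$. For all $C$, $X_0$ and $\varepsilon\in(0,1)$, Algorithm 5.1 in exact arithmetic reaches*

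$$\|Y_k-\hat X\|\le\varepsilon\|X_1-\hat X\|,\qquad0\le\rho_k-\Delta\le\varepsilon\|R_1\|$$

*within $\sigma^{-c}\log(2/\varepsilon)$ steps. Each step uses a bounded number of products of matrices of order $O(n)$.*

**Proof.** The $R_l$ are mutually orthogonal, and so are the $Q_l$. This is [8, Lemma 2.2], whose proof applies to any linear operator and does not use solvability. Hence $Y_{k+1}$ minimizes the residual over the affine hull of $X_1,\dots,X_{k+1}$, and the minimum is $\rho_{k+1}$. This hull is $X_1$ plus the $k$th Krylov space of $L^*L$ and $L^*R_1$.

With $\kappa=\kappa(L)$, the Chebyshev bound gives

$$(\rho_{k+1}^2-\Delta^2)^{1/2}=\|L(Y_{k+1}-\hat X)\|\le2\Big(\frac{\kappa-1}{\kappa+1}\Big)^k\|L(X_1-\hat X)\|.$$

The difference $Y_{k+1}-\hat X$ is orthogonal to $\ker L$, and $\|L(X_1-\hat X)\|\le\|R_1\|$. So $O(\kappa\log(2\kappa/\varepsilon))$ steps suffice, and $\kappa\lesssim1$ with the stated probability. If the algorithm stops earlier, then either the residual is zero or the Krylov space is invariant. In both cases $Y_k=\hat X$. □

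## 6. Examples

Consider $\sum_{l=1}^kA_lXB_l=C$, with $X$ skew-symmetric of order $n$ and $C$ of size $m\times p$. The size vector is $(n;m,p)$, and we write the shape as $(1;a,b)$. Here

$$\chi\big((n;m,p),(n';m',p')\big)=nn'-mp'-pm'.$$

**Example 1.** *For $AXB=C$, the shape is well conditioned if and only if $a\ne1$, $b\ne1$ and $a+b\ne1$.*

Off these lines, a generic pair $(A,B^T)$ is a direct sum of representations whose spaces have dimension at most one, with locally linear multiplicities. So $f$ is locally bilinear and the shape is regular. One finds $h=\frac12-ab$ for $a+b<1$, and $h=\frac12(1-a)_+^2+\frac12(1-b)_+^2$ for $a+b>1$. Theorem 4.2 excludes the three lines.

For $m,p<n<m+p$ we have $Pv=(2n-m-p;\,n-p,\,n-m)$, and (10) gives the nullity $\binom{n-m}2+\binom{n-p}2$. At these shapes both the kernel and the cokernel have dimension of order $n^2$.

**Example 2.** *Let $k\ge2$ and, without loss of generality, $a\le b$. The shape is well conditioned if and only if it lies on none of the following three curves:*

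$$\{2ab=1,\ ka\ge1\},\qquad\{b=k-\tfrac12k^2a,\ ka\le1\},\qquad\{ka=1,\ b\ge\tfrac12k\}.\tag{11}$$

First take a rational point $\alpha$ of the arc $2ab=1$, $1/k\le a,b\le k/2$. Let $(x;as,bt)$ be the dimension of a subrepresentation of a generic representation, divided by $n$. Put $s'=1-s$ and $t'=1-t$. By (4),

$$e(x):=x(1-x)+a^2ss'+b^2tt'-kx(as'+bt')\ge0.$$

At $x_0=(s+t)/2$ we have

$$-e(x_0)=\big(\tfrac{ka}2-\tfrac14-a^2\big)ss'+\big(\tfrac{kb}2-\tfrac14-b^2\big)tt'+\big(\tfrac{kb}2-\tfrac14\big)st'+\big(\tfrac{ka}2-\tfrac14\big)ts'.$$

The last two coefficients are positive. The four sums of one of the first two coefficients and one of the last two are

$$a(k-a-b),\quad b(k-a-b),\quad(a+b)(\tfrac k2-a),\quad(a+b)(\tfrac k2-b),$$

and all are nonnegative. Since $st'+ts'\ge ss'+tt'$, it follows that $e(x_0)\le0$. If $x_0>0$, strict concavity and $e(0)\ge0$ give $x\le x_0$. If $x_0=0$, the same follows from $k(a+b)>1$.

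Thus $\chi(\alpha,\cdot)=x-x_0\le0$ on all these subrepresentations. By Lemma 2.1, the generic $L(U,V)$ is bijective at this shape. Adding rows preserves injectivity, and deleting rows preserves surjectivity. Hence $f=0$ near the diagonal when $2ab>1$ and $ka>1$, and $f=\chi$ near the diagonal when $2ab<1$ and $b<k/2$.

Now let $ka<1$ and $b>k(1-ka)$. The common kernel of the $A_l$ generates a subrepresentation $N$, a direct sum of $n-km$ copies of a representation of dimension $(1;0,k)$. The quotient is generic of dimension $(km;\,m,\,p-k(n-km))$. For two such representations, $L(N_1,N_2)$ has zero target and the two mixed blocks are bijective. So $f$ is $(n_1-km_1)(n_2-km_2)$ plus the value of $f$ on the quotients.

Compare the quotients with the endpoint $(1/k,k/2)$ of the arc. Their operator is injective if $b>k-\frac12k^2a$, and surjective if $b<k-\frac12k^2a$. In the second case the whole operator is surjective, and it remains so for all smaller $b$.

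Every shape off the curves (11) is therefore regular, and

$$h=\max\big\{\tfrac12-ab,\ \tfrac12(1-ka)_+^2\big\}.$$

This function is not a polynomial near any point of (11). Theorems 4.1 and 4.2 now give the assertion. In particular, for square $C$ and any $k\ge2$, the only exceptional ratio is $m/n=1/\sqrt2$.

## References

[1] N. Amsel, P. Avi, T. Chen, F. Duman Keles, C. Hegde, C. Musco, C. Musco, D. Persson, Query efficient structured matrix learning, arXiv:2507.19290.

[2] S.T. Belinschi, M. Capitaine, Strong convergence of tensor products of independent G.U.E. matrices, arXiv:2205.07695.

[3] A. Buchholz, Operator Khintchine inequality in non-commutative probability, Math. Ann. 319 (2001) 1–16.

[4] W.Y.C. Chen, E.Y.P. Deng, R.R.X. Du, R.P. Stanley, C.H. Yan, Crossings and nestings of matchings and partitions, Trans. Amer. Math. Soc. 359 (2007) 1555–1575; numbering as in arXiv:math/0501230.

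[5] E.J. Craig, The N-step iteration procedures, J. Math. and Phys. 34 (1955) 64–73.

[6] Z. Fan, R. Ma, Kronecker-product random matrices and a matrix least squares problem, arXiv:2406.00961.

[7] U. Haagerup, S. Thorbjørnsen, Random matrices and K-theory for exact C*-algebras, Doc. Math. 4 (1999) 341–450.

[8] G.-X. Huang, F. Yin, K. Guo, An iterative method for the skew-symmetric solution and the optimal approximate solution of the matrix equation $AXB=C$, J. Comput. Appl. Math. 212 (2008) 231–244.

[9] D.R. Lewis, Finite dimensional subspaces of $L_p$, Studia Math. 63 (1978) 207–212.

[10] A.-P. Liao, Y. Lei, Optimal approximate solution of the matrix equation $AXB=C$ over symmetric matrices, J. Comput. Math. 25 (2007) 543–552.

[11] G. Menon, T. Trogdon, Smoothed analysis for the conjugate gradient algorithm, SIGMA 12 (2016) 109.

[12] C.C. Paige, M.A. Saunders, LSQR: an algorithm for sparse linear equations and sparse least squares, ACM Trans. Math. Software 8 (1982) 43–71.

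[13] Y.X. Peng, X.Y. Hu, L. Zhang, An iteration method for the symmetric solutions and the optimal approximation solution of the matrix equation $AXB=C$, Appl. Math. Comput. 160 (2005) 763–777.

[14] A. Sankar, D.A. Spielman, S.-H. Teng, Smoothed analysis of the condition numbers and growth factors of matrices, SIAM J. Matrix Anal. Appl. 28 (2006) 446–476.

[15] A. Schofield, General representations of quivers, Proc. London Math. Soc. (3) 65 (1992) 46–64.

[16] V. Simoncini, Computational methods for linear matrix equations, SIAM Rev. 58 (2016) 377–441.

[17] D.M. Topkis, Minimizing a submodular function on a lattice, Oper. Res. 26 (1978) 305–321.
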